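# Learning Smoothed Bayesian Networks of Bounded In-Degree: Polynomial-Time Approximation from Polylogarithmically Many Cases

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider learning a discrete Bayesian network on $n$ variables from far fewer than $n$ cases. Suppose that each node has at most $k$ parents and $r$ states, where $k$ and $r$ are fixed. Suppose also that all conditional probabilities are bounded away from zero, and that one probability per node carries random noise of a fixed magnitude. We show that $(\log n/\varepsilon)^{O(k)}$ cases and polynomial time suffice to find a $k$-parent network whose expected cross entropy is at most $\varepsilon$ per variable. The learned and true structures are Markov equivalent after an expected fraction of at most $\varepsilon$ of the nodes is deleted. No variable ordering or bound on the number of children is needed.

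First, we infer adjacencies and v-structures that are correct at most nodes. Next, we give a search method that limits the damage done by the remaining errors. Finally, we extend the guarantee to networks in which a small fraction of the nodes have hidden causes, and to bounded-degree networks with Dirichlet parameters.

## 1 Introduction

Chickering, Geiger, and Heckerman (1995), whom we abbreviate CGH, proved that finding the highest-scoring network with at most $k$ parents per node is NP-hard for $k>1$, even under the BDe metric. They also sampled databases from a *gold-standard network* and found that fast searches reached a low cross entropy. The two findings raise a question. When the gold standard is typical, can a polynomial-time search be guaranteed to reach low cross entropy from a small database?

With unlimited computation, a number of cases logarithmic in $n$ suffices for any fixed cross entropy per variable. One estimates the entropy of every small family and searches exhaustively [Höffgen, 1993]. The difficulty is to be economical in time and in cases at once.

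Constraint-based methods [Spirtes et al., 1993] are fast on graphs of bounded degree. They are correct in the large-sample limit for almost all parameters [Meek, 1995b]. Their guarantees for small databases, however, assume *strong faithfulness*: every relevant dependence must be large enough to detect [Kalisch and Bühlmann, 2007]. Analyses of greedy and Markov-chain search make related assumptions [Nandy et al., 2018, Zhou and Chang, 2023]. Uhler et al. (2013) showed, for Gaussian networks, that random parameters often violate strong faithfulness. With polylogarithmically many cases, every learner must make many errors (Proposition 14). These errors can spread, because one false v-structure may dictate the directions of arbitrarily many arcs.

The closest positive result is that of Abbeel et al. (2006). They obtain small cross entropy per variable in polynomial time from logarithmically many cases, with no randomness in the parameters. They need a bound on the number of children, and their output is a factor graph, which need not be efficiently normalizable and gives no directed structure. Gao and Aragam (2021) obtain directed structures under additional identifiability conditions. Harviainen et al. (2026) study identification from an independence oracle that makes a bounded number of errors.

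In this paper, we answer the question in the framework of smoothed analysis [Spielman and Teng, 2004, Kalai et al., 2009]. An adversary may choose the structure and all but one parameter of each node, subject to a positivity condition. We know of no earlier polynomial-time method that learns such networks, as Bayesian networks, from $n^{o(1)}$ cases.

Section 2 gives the assumptions and the main theorem. Section 3 infers local structure with a small fraction of errors. Section 4 shows how to search in the presence of these errors. CGH derive hardness from a feedback set problem. We show that two feedback set problems are the only hard steps that remain, and that approximate solutions to them suffice. Section 5 completes the proof and draws consequences. The lemmas are proved in the Appendix.

## 2 Gold-Standard Networks

Let $U$ be a domain of $n\ge 16$ variables. Each variable has between $2$ and $r$ states, numbered from $0$. We fix $k\ge1$ and $r$, and constant factors may depend on them. Logarithms are natural.

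The gold standard has a fixed structure $G$ and random parameters $\Theta$, which determine a distribution $q$. Given $\Theta$, the cases are independent samples from $q$. We use $\Pi_v$ for the parents of $v$ in $G$, and $F_v=\Pi_v\cup\{v\}$ for its family. The words *earlier* and *later* refer to a fixed topological order of $G$. We write $h$ and $I$ for entropy and mutual information under $q$, and $\hat h$ and $\hat I$ for their empirical values. Following CGH, we measure a learned distribution $p$ by the cross entropy

$$H(q,p)=\sum_x q(x)\log\frac{q(x)}{p(x)}.$$

Consider the row of the table of $v$ in which all parents are in state $1$. Let $\theta_0$ and $\theta_1$ be its first two entries, and define $w_v$ and $z_v$ by

$$\theta_1=w_vz_v,\qquad \theta_0=w_v(1-z_v).$$

The *remaining parameters* for $v$ are $w_v$ and all other entries of all tables. Given $\sigma,\mu\in(0,1/2]$, we consider three assumptions about a node $v$.

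1. *Sparsity.* The node has at most $k$ parents.

2. *Smoothing.* Given the remaining parameters, $z_v$ falls in any interval of length $t$ inside $[\mu,1-\mu]$ with probability at most $t/\sigma$.

3. *Balance.* Let $Z$ be any set of at most $k$ variables outside $F_v$. Given any instance of $Z$ that has positive probability, every instance of $F_v$ has probability at least $\mu$.

Assumption 2 holds if independent noise, uniform on an interval of length $\sigma$, is added to $z_v$. Assumption 3 is an event that depends on $\Theta$. It holds at every node, with $\mu=c^{2k+1}$, when all table entries are at least $c$ (Corollary 10). It implies that the entries in the table of $v$ are at least $\mu$, and hence that $w_v\ge2\mu$ and $z_v\in[\mu,1-\mu]$.

As in CGH, two structures are *isomorphic* if they encode the same conditional independencies. An *unshielded triple* $(a,v,b)$ is a path whose ends are not adjacent. It is a *v-structure* if $a\to v\leftarrow b$. Two structures are isomorphic exactly when they have the same adjacencies and v-structures [Verma and Pearl, 1990].

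**Theorem 1** *Fix $k$ and $r$. There are a constant $c_0>0$ and a randomized algorithm with the following property. Given $\varepsilon,\sigma,\mu\in(0,1/2]$, the algorithm reads*

$$m=\left(\frac{\log n}{\varepsilon\sigma\mu}\right)^{O(k)}$$

*cases and runs in time polynomial in $n$ and $1/(\varepsilon\sigma\mu)$. It returns a network with structure $L$, distribution $p$, and at most $k$ parents per node. Put*

$$\rho=\frac{c_0\,\varepsilon^3}{\log n\,\log\log n}.$$

*Suppose that Assumptions 1 through 3 hold at every node outside a set $E$, which may depend on $\Theta$, and that $\mathbb E|E|\le\rho n$. Then:*

*(i) $\mathbb E\,H(q,p)\le\varepsilon n$.*

*(ii) There is a random set $Y\supseteq E$ with $\mathbb E|Y|\le\varepsilon n$ such that $L-Y$ and $G-Y$ are isomorphic.*

Expectations are over $\Theta$, the cases, and the choices of the algorithm. The algorithm is not told $E$.

## 3 Inferring Local Structure

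We divide the database into independent batches $D_1$, $D_2$, and $D_3$. A batch is *$\xi$-accurate* if all quantities $\hat h(v|Z)$ and $\hat I(a;b|Z)$ with $|Z|\le k$ are within $\xi$ of their true values.

**Lemma 2** *For every $q$ and $\xi\in(0,1]$, a batch of at least $C\xi^{-4}\log(n/\rho)$ cases is $\xi$-accurate with probability at least $1-\rho$. Here $C$ depends only on $k$ and $r$.*

Set

$$\gamma=\frac{\rho\mu\sigma}{k},\qquad \beta=\Big(\frac{\mu\gamma}{3}\Big)^2,\qquad \lambda=\frac{\rho\beta}{2\log r},\qquad J=\Big\lceil 2\lambda^{-k}\log\frac1\rho\Big\rceil. \tag{1}$$

Let $D_1$ have the size $m_1$ that Lemma 2 prescribes for $\xi=\beta$. Then set

$$M=k^22^{k+1}J,\qquad \tau=\frac{\rho\sigma\mu^3}{48Mm_1}. \tag{2}$$

Let $D_2$ have the size $m_2$ prescribed for $\xi=\tau^2/2$.

### 3.1 Candidate Parent Sets

There are about $n^k$ conditioning sets. At the precision available to us, we cannot exclude that one of them makes two adjacent nodes look independent. We therefore begin by giving each node a short list of sets.

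Draw $J$ independent subsets $R$ of $U$, including each variable independently with probability $\lambda$. For each $v$ and each $R$, use $D_1$ to find a set $T\subseteq R\setminus\{v\}$ of size at most $k$ that minimizes $\hat h(v|T)$. Break ties by a fixed rule. Put all subsets of $T$ in a list $\mathcal L_v$. Thus $|\mathcal L_v|\le 2^kJ$.

**Lemma 3** *The expected number of nodes $v\notin E$ with $\Pi_v\notin\mathcal L_v$ is at most $4\rho n$.*

The reason is that $R$ has little entropy, so it can carry information about the private randomness of only a few nodes. Relative to $R$, most nodes behave as if they had no descendants. This use of the chain rule resembles correlation rounding [Raghavendra and Tan, 2012]. Candidate parents [Friedman et al., 1999] and random subsets of predictors [Ho, 1998] are familiar heuristics.

### 3.2 Tests of Independence

A triple $(a,b,Z)$ is a *listed test* if $a\ne b$, $Z\in\mathcal L_a\cup\mathcal L_b$, and $a,b\notin Z$. For a listed test, we say that $Z$ *separates* $a$ and $b$ if $\hat I(a;b|Z)\le\tau^2/2$ on $D_2$.

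We form an undirected graph $\Gamma$ by joining two nodes whenever no listed test separates them. We *mark* an unshielded triple $(a,v,b)$ of $\Gamma$ if none of the sets that separate $a$ and $b$ contains $v$.

A test $(a,b,Z)$ *belongs to* $v$ in either of two situations:

- $b=v$ and $a\in\Pi_v$.
- $a,b\in\Pi_v$ and $v\in Z$.

These are the tests that must report dependence.

**Lemma 4** *For each $v$, the probability that $v\notin E$ and some listed test belonging to $v$ has $I(a;b|Z)\le\tau^2$ is at most $\rho$.*

The lists depend on $z_v$ through $D_1$, so a union bound over a fixed family of tests does not suffice. We control this dependence with the maximized-likelihood sum of Shtarkov (1987). Esposito et al. (2021) use the same quantity to analyze adaptively chosen hypotheses.

We call a marked graph $\Gamma$ *correct outside* $B\subseteq U$ if the following conditions hold.

- **C1.** Each $v\notin B$ has at most $k$ parents, and all of them are adjacent to $v$ in $\Gamma$.
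- **C2.** Nodes outside $B$ that are adjacent in $\Gamma$ are adjacent in $G$.
- **C3.** An unshielded triple of $\Gamma$ that avoids $B$ is marked exactly when it is a v-structure of $G$.

**Theorem 5** *Under the hypotheses of Theorem 1, $\Gamma$ is correct outside a random set $B\supseteq E$ with $\mathbb E|B|\le7\rho n$. Moreover, $B=U$ whenever $D_2$ is not $\tau^2/2$-accurate.*

**Proof:** If $D_2$ is inaccurate, take $B=U$. Otherwise, let $B$ consist of $E$ and the nodes described in Lemmas 3 and 4. The size bound follows from Lemmas 2 through 4. Assume from now on that $D_2$ is accurate.

No listed test belonging to a node outside $B$ reports a separation. This gives C1, and shows that every v-structure in C3 is marked.

Let $a,b\notin B$ be nonadjacent in $G$, with $b$ the later. Then $I(a;b|\Pi_b)=0$ and $\Pi_b\in\mathcal L_b$. So $\Pi_b$ separates $a$ and $b$, which gives C2.

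Finally, suppose that $(a,v,b)$ is a triple in C3 that is not a v-structure, with $b$ later than $a$. Then $v$ is earlier than $a$ or $b$, and hence earlier than $b$. So the separating set $\Pi_b$ contains $v$, and the triple is unmarked. □

## 4 Search Methods

In this section the set $B$ is arbitrary and unknown, and nothing is random. We address the following problem.

**$k$-REPAIR**

INSTANCE: A marked graph $\Gamma$ on $U$, an integer $d\ge k$, and costs $\ell(v|T)\in[0,\Lambda]$ for all $v$ and all sets $T$ of at most $k$ other nodes.

TASK: Find a structure with at most $k$ parents per node whose total cost is not much greater than that of any structure for which $\Gamma$ is nearly correct.

We use one approximation algorithm. A *feedback vertex set* of a directed graph is a set of nodes that meets every directed cycle. For a graph with $N$ nodes, such a set can be found in polynomial time whose size is within a factor $O(\log N\log\log N)$ of the minimum [Even et al., 1998, building on Seymour, 1995]. Let $\alpha=\Theta(\log n\log\log n)$ bound this factor for $N\le n^2$.

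**Theorem 6** *For fixed $k$, in time polynomial in $n$ and $d$, we can compute a structure $L$ with parent sets $\Pi^L_v$ of size at most $k$, together with a set $X^*$ of nodes. For every $G$ and $B$ such that $\Gamma$ is correct outside $B$, the structures $L-(X^*\cup B)$ and $G-(X^*\cup B)$ are isomorphic, and*

$$\sum_{v}\ell(v|\Pi^L_v)+\Lambda|X^*|\;\le\;\sum_{v\notin B}\ell(v|\Pi_v)+\Lambda\Big(\frac{8kn}{d}+O(d^2\alpha|B|)\Big). \tag{3}$$

Our basic operation is to make a troublesome node a root, while leaving it available as a parent. This raises its cost by at most $\Lambda$, however many children it has.

### 4.1 Forced and Free Edges

**Step 1.** While the maximum degree exceeds $d$, remove from $\Gamma$ a node of maximum degree. Let $X_1$ be the set of removed nodes, and let $\Gamma_1$ be the marked graph that remains.

**Lemma 7** $|X_1|\le 4kn/d+(1+4\lceil\log_2n\rceil)\,|B|$.

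For the analysis, let $B_1$ and $B_2$ be the nodes of $\Gamma_1$ within distance one and two, respectively, of $B\setminus X_1$. Distances are measured in $\Gamma_1$. Then $|B_1|\le(d+1)|B|$ and $|B_2|\le(d+1)^2|B|$. We call the nodes of $\Gamma_1$ outside $B_1$ *clean*.

**Step 2.** Let $P(v)$ be the set of ends of the marked triples of $\Gamma_1$ with middle node $v$. Call an edge $uv$ of $\Gamma_1$ *free* if $P(u)=P(v)$, and *forced* otherwise. Say that $u$ *points to* its neighbor $v$ if one of the following holds in $\Gamma_1$.

- (a) $u\in P(v)$.
- (b) $v\notin P(u)$, and some member of $P(u)$ is not adjacent to $v$.
- (c) There is a marked triple $(a,v,b)$ such that $(a,u,b)$ is an unmarked unshielded triple.

Direct a forced edge as $u\to v$ if $u$ points to $v$ and $v$ does not point to $u$. Direct any remaining forced edges arbitrarily. Let $\Phi$ be the graph of free edges.

**Lemma 8** *A forced edge between clean nodes receives its direction in $G$. Also, if $v$ is clean, then any two clean parents of $v$ that are adjacent to $v$ in $\Phi$ are adjacent to each other in $\Phi$.*

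Conditions (b) and (c) are instances of the first and third rules of Meek (1995a). Applied repeatedly to an error-free pattern, Meek's rules leave a chordal undirected part [Andersson et al., 1997]. Repetition is also what spreads an error. By Lemma 8, one local application already leaves a chordal graph on the clean nodes.

**Step 3.** Form a directed graph $\Phi^*$ whose nodes are the ordered pairs $(a,v)$ of neighbors in $\Phi$. Include an arc $(a,v)\to(v,b)$ whenever $a$ and $b$ are distinct and nonadjacent in $\Phi$. Find an approximate minimum feedback vertex set of $\Phi^*$, and remove from $\Phi$ the first entry of each chosen pair. Then, while $\Phi$ contains a clique of $k+2$ nodes, remove such a clique.

Let $X_2$ be the set of nodes removed in this step. Put $X=X_1\cup X_2$ and $W=U\setminus X$.

A chordless cycle of length at least four in $\Phi$ yields a directed cycle in $\Phi^*$, so it loses a node. Consequently, the induced graph $\Phi[W]$ is chordal, and its cliques have at most $k+1$ nodes.

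### 4.2 Optimizing the Score

**Step 4.** Give each $v\in W$ a *label*. The label is either $\bot$, or a set $S_v$ of at most $k$ neighbors of $v$ in $\Gamma[W]$. Labels other than $\bot$ must satisfy the following constraints.

- **L1.** For each forced edge $uv$ of $\Gamma[W]$, we have $u\in S_v$ exactly when Step 2 directed the edge as $u\to v$.
- **L2.** An unshielded triple $(a,v,b)$ of $\Gamma[W]$ is marked exactly when $a,b\in S_v$.
- **L3.** Let $uv$ be a free edge of $\Gamma[W]$ with neither label $\bot$. Then exactly one of $u\in S_v$ and $v\in S_u$ holds. If $u\in S_v$, then every member of $S_u$ that is adjacent to $v$ in $\Gamma$ belongs to $S_v$.

The label $\bot$ costs $2\Lambda$. The label $S_v$ costs

$$\min\{\,\ell(v|S_v\cup T):\ T\subseteq X,\ |S_v\cup T|\le k\,\}.$$

Let $T_v$ attain this minimum. We find a labeling of least total cost.

Each node has at most $(d+1)^k+1$ labels. Constraints L1 and L2 concern one label each, and L3 concerns an edge of $\Phi[W]$. Thus dynamic programming on a clique tree of $\Phi[W]$ finds the optimum in polynomial time.

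Let $L_0$ be the directed graph in which a node with label $S_v$ has parents $S_v\cup T_v$, and every other node is a root. The labeling imposes no global constraint, so $L_0$ may contain cycles.

**Lemma 9** *Every directed cycle of $L_0$ meets $B_1$.*

**Step 5.** Find an approximate minimum feedback vertex set $X_3$ of $L_0$, and delete the arcs into $X_3$. Call the result $L$. Let $X^*$ consist of $X$, $X_3$, and the nodes labeled $\bot$.

**Proof of Theorem 6:** By construction, $L$ is acyclic and has at most $k$ parents per node. By L1 and L3, each edge of $\Gamma-X^*$ appears in $L$ in exactly one direction, and $L-X^*$ has no other arcs. By L2, the v-structures of $L-X^*$ are the marked triples of $\Gamma-X^*$. The isomorphism now follows from C1 through C3.

Next, we bound $X_2$. A directed cycle of $\Phi^*$ traces a closed walk in $\Phi$. Suppose that all nodes of the walk were clean. Its latest node would then have two clean parents that are adjacent to it in $\Phi$ but not to each other, contrary to Lemma 8. So the pairs with first entry in $B_1$ form a feedback vertex set, and there are at most $d|B_1|$ of them.

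Also, each of the disjoint cliques removed in Step 3 meets $B_1$. Otherwise its latest node would have $k+1$ parents. Together with Lemma 9, these facts give

$$|X_2|\le(\alpha d+k+2)|B_1|,\qquad |X_3|\le\alpha|B_1|. \tag{4}$$

Now consider the labeling that assigns $\bot$ on $W\cap B_2$, and assigns $S_v=\Pi_v\cap W$ elsewhere. By C1, each such $S_v$ is a set of at most $k$ neighbors. A node outside $B_2$ is clean, and so are its neighbors in $\Gamma_1$. Hence L1 follows from Lemma 8, L2 follows from C3, and L3 follows from C2 and the acyclicity of $G$. Taking $T=\Pi_v\cap X$, we see that the optimal labeling costs at most

$$\sum_{v\notin B}\ell(v|\Pi_v)+2\Lambda|B_2|.$$

Each node of $X\cup X_3$ contributes at most $2\Lambda$ to the left side of Equation 3. Every other node contributes at most the cost of its label. Thus the left side is at most

$$\sum_{v\notin B}\ell(v|\Pi_v)+2\Lambda\big(|X_1|+|X_2|+|X_3|+|B_2|\big).$$

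Lemma 7 and Equation 4 complete the proof. □

## 5 Learning Accuracy

### 5.1 Proof of Theorem 1

We apply Theorem 6 to the graph $\Gamma$ of Section 3. We take $\Lambda=\log r$ and $d=\lceil64k\Lambda/\varepsilon\rceil$, and let $\ell(v|T)=\hat h(v|T)$, computed on $D_2$. Put

$$K=\sum_v h(v|\Pi^L_v)-h(U)\ \ge 0.$$

This is the least cross entropy attainable with structure $L$.

Suppose that $D_2$ is accurate. Then each cost is within $\rho$ of the corresponding entropy. Also, $h(U)=\sum_vh(v|\Pi_v)\ge\sum_{v\notin B}h(v|\Pi_v)$. So Equation 3 gives

$$K+\Lambda|X^*|\le 2\rho n+\frac{\varepsilon n}{8}+O(d^2\alpha|B|).$$

If $D_2$ is inaccurate, then $B=U$, and the same bound holds because the left side is at most $2\Lambda n$.

By Theorem 5, $d^2\alpha\,\mathbb E|B|=O(c_0\varepsilon n)$. For a sufficiently small $c_0$, we therefore have

$$\mathbb E\big[K+\Lambda|X^*|\big]\le\frac{\varepsilon n}{4},\qquad \mathbb E|B|\le\frac{\varepsilon n}{2}. \tag{5}$$

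Because $\Lambda>1/2$, statement (ii) holds with $Y=X^*\cup B$.

We fill the tables of $L$ from $D_3$, which has $m_3=\lceil2r^{k+1}/\varepsilon\rceil$ cases. We use posterior means under uniform Dirichlet priors; that is, we add one to each count. Then $H(q,p)-K$ is the sum over rows of the row's divergence, weighted by the probability of its parent instance.

If $N'$ is binomial with parameters $N$ and $\theta$, then $\theta\,\mathbb E[1/(N'+1)]\le1/(N+1)$. By this fact and Jensen's inequality, a row with $N$ observations has expected divergence at most

$$\log\frac{N+r}{N+1}\le \frac r{N+1}.$$

We apply the same fact to $N$ itself, and find that each row contributes at most $r/m_3$ in expectation. There are at most $nr^k$ rows. So $\mathbb E\,H(q,p)\le\varepsilon n/4+\varepsilon n/2$, which proves (i).

Finally, write $Q=\log n/(\varepsilon\sigma\mu)$. By Equation 1, the quantities $1/\rho$, $1/\beta$, $1/\lambda$, and $m_1$ are $Q^{O(1)}$. By Equations 1 and 2, the quantities $J$, $1/\tau$, and $m_2$ are $Q^{O(k)}$. For fixed $k$, all steps take time polynomial in $n$ and $Q$. □

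### 5.2 Consequences

**Corollary 10** *Suppose that all table entries are at least $c$, and put $\mu=c^{2k+1}$. If all but $\rho n$ nodes satisfy Assumptions 1 and 2, then the conclusions of Theorem 1 hold.*

**Proof:** The probability of a state of $v$, given any earlier variables, is an average of table entries. So every instance of at most $2k+1$ variables has probability at least $c^{2k+1}$. Assumption 3 follows at every node. □

CGH interpret learned networks causally under the assumption that there are no hidden common causes. We can allow some.

**Corollary 11** *Suppose that the generating network also has hidden variables, and that all table entries of the observed nodes are at least $c$. Put $\mu=c^{2k+1}$. Suppose that all but $\rho n$ observed nodes have no hidden parent and satisfy Assumptions 1 and 2. Then the conclusions of Theorem 1 hold for the marginal distribution and the induced structure on the observed variables.*

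**Proof:** Give each node that has a hidden parent all earlier observed nodes as parents, and put that node in $E$. The result represents the observed distribution. The new entries are averages of old ones, so they are at least $c$. They do not depend on the tables of observed nodes without hidden parents, because those factors cancel on conditioning. Thus Assumption 2 is preserved, and we argue as in Corollary 10. The altered nodes all lie in $Y$. □

The next result covers parameters drawn from the prior of the K2 metric, or of the BDeu metric with a fixed equivalent sample size. It assumes no lower bound on the probabilities.

**Corollary 12** *Fix $\Delta$ and $A\ge1$. Suppose that each node of $G$ has at most $\Delta$ neighbors, and that the table rows are independent Dirichlet vectors with exponents in $[1/A,A]$. Then the conclusions of Theorem 1 hold with $k=\Delta$ and $m=(\log n/\varepsilon)^{O(1)}$, where the exponent depends on $\Delta$ and $A$.*

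**Proof:** Each entry has a beta distribution, and is less than $c$ with probability $O(c^{1/A})$. At most $(\Delta+1)^2$ tables involve a member of $F_v$. For a suitable $c=\Theta(\rho^A)$, all their entries are at least $c$ with probability at least $1-\rho$.

Given all other variables, the distribution of $F_v$ is proportional to the product of these tables. On the event just described, Assumption 3 therefore holds at $v$ with $\mu=c^{(\Delta+1)^2}/r^{\Delta+1}$.

Also, $z_v$ has a beta distribution and is independent of the remaining parameters. Its density on $[\mu,1-\mu]$ is $O(\mu^{-2})$. So Assumption 2 holds with $\sigma=\Omega(\mu^2)$. Because $\rho$ does not depend on $\sigma$ or $\mu$, Theorem 1 applies. □

We also obtain an additive approximation to the maximum Bayesian score.

**Corollary 13** *Assume the hypotheses of Theorem 1, and let the database have $m'\ge m$ cases. Let $s(\cdot)$ be the logarithm of a Bayesian Dirichlet metric with equal structure priors and exponents in a fixed range $[1/A,A]$. Then*

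$$\mathbb E\Big[\max_{L'}s(L')-s(L)\Big]\le\varepsilon m'n+O(n\log m'),$$

*where $L'$ ranges over the structures with at most $k$ parents per node.*

**Proof:** By Stirling's formula,

$$s(L')=-m'\sum_v\hat h(v|\Pi^{L'}_v)+O(n\log m'),$$

up to a term common to all structures. The whole database is $\rho$-accurate with probability at least $1-\rho$. In that event the gap is at most $m'(K+2\rho n)+O(n\log m')$, because every $L'$ satisfies $\sum_vh(v|\Pi^{L'}_v)\ge h(U)$. Otherwise the gap is at most $m'n\Lambda+O(n\log m')$. For small $c_0$, Equation 5 completes the proof. □

Finally, we show that approximate recovery is the most that a small database permits.

**Proposition 14** *For even $n$, there is a distribution over binary gold standards with the following properties. Every node satisfies Assumptions 1 and 2 with $k=1$ and $\sigma=1/2$, and all entries lie in $[1/4,3/4]$. Every learner that uses $m\ge1$ cases errs, in expectation, on at least $n/(16\sqrt m)$ adjacencies.*

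**Proof:** Divide the variables into independent pairs $(a,b)$, and include each arc $a\to b$ with probability $1/2$. In each row, draw the probability of state $1$ uniformly from $[1/4,3/4]$.

Fix a pair. Let $P_1$ and $P_0$ be the laws of its data with and without the arc, and put $t=1/(4\sqrt m)$. For each value of the first row of $b$, choose an adjoining interval of length $t$ inside $[1/4,3/4]$. The second row falls in this interval with probability $2t$. Let $P'$ be the law of the data given that event, so that $P_1\ge2tP'$.

On that event, the divergence of one case from the distribution in which both rows equal the first is at most $4t^2$. By Pinsker's inequality, $P'$ and $P_0$ are within total variation distance $1/2$. Hence $\sum\min(P_0,P_1)\ge t$, and every decision about this pair is wrong with probability at least $t/2$. We sum over the $n/2$ pairs. □

## 6 Summary

We have shown that smoothed, balanced networks with fixed bounds on the numbers of parents and states can be learned approximately in polynomial time from polylogarithmically many cases. Random subsets of the variables yield short lists of parent sets. One random parameter per node makes most of the listed independence tests reliable. A single local pass of orientation, dynamic programming, and two approximate feedback sets then confine the effect of the tests that fail.

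The result has limits. The exponents are large, and we make no claim about performance on practical databases. Isomorphism outside a small set fixes most of the induced pattern, but it does not fix the direction of an arc that is compelled only through the deleted nodes. We have not covered Dirichlet parameters together with an unbounded number of children. We also do not know whether $O(\log n)$ cases, which suffice for exhaustive search at fixed $\varepsilon$, suffice for polynomial-time search.

## Appendix: Proofs of the Lemmas

### A.1 Statistical Lemmas

**Proof of Lemma 2:** Put $\zeta=(\xi/(4r^{k+2}))^2$. We use Hoeffding's inequality and a union bound. With $O(\zeta^{-2}\log(n/\rho))$ cases, every instance of at most $k+2$ variables has frequency within $\zeta$ of its probability, except with probability $\rho$.

For $x,y\in[0,1]$ with $|x-y|\le\zeta$, we have

$$|x\log x-y\log y|\le\zeta\log(1/\zeta)\le(2/e)\sqrt\zeta.$$

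Each quantity of interest is a signed sum of at most $4r^{k+2}$ such terms. The factor $2/e$ leaves room for computing the logarithms to finite precision. □

**Proof of Lemma 3:** Fix $\Theta$, and let $A_v$ be the set of nodes earlier than $v$. For a set $R$, define

$$\iota_v(R)=I(v;R\setminus F_v\mid\Pi_v).$$

Because $v$ is independent of $A_v$ given $\Pi_v$,

$$\iota_v(R)\le I\big(v;(R\setminus\{v\})\cup A_v\mid\Pi_v\big)=I(v;R\setminus\{v\}\mid A_v)\le I(v;R\mid A_v).$$

By the chain rule, the last terms sum over $v$ to $h(R)\le|R|\log r$. Averaging over the random set $R$ gives

$$\sum_v\mathbb E_R\,\iota_v(R)\le\lambda n\log r=\rho\beta n/2.$$

We discard four groups of nodes outside $E$, each of expected size at most $\rho n$.

1. *Nodes with $\mathbb E_R\,\iota_v(R)>\beta/2$.* By the preceding display, there are at most $\rho n$ of them.

2. *Other nodes for which no sampled $R$ has both $\Pi_v\subseteq R$ and $\iota_v(R)\le\beta$.* These two events concern disjoint parts of $R$, so they are independent. Their probabilities are at least $\lambda^k$ and $1/2$. A node is therefore discarded with probability at most $(1-\lambda^k/2)^J\le\rho$.

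3. *Nodes with a weak parent.* Let $\mathbf 1$ be the all-ones instance of $\Pi_v$, and let $\mathbf 1^a$ be the same instance with $a$ set to $0$. Call a parent $a$ weak if $|q(v=1|\mathbf 1)-q(v=1|\mathbf 1^a)|<\gamma$. The first probability is $w_vz_v$, and the second is a remaining parameter. Because $w_v\ge2\mu$, weakness confines $z_v$ to an interval of length $\gamma/\mu$. A node is therefore discarded with probability at most $k\gamma/(\mu\sigma)=\rho$.

4. *All nodes, if $D_1$ is not $\beta$-accurate.*

Let $v$ be any other node outside $E$. Take a sampled $R\supseteq\Pi_v$ with $\iota_v(R)\le\beta$, and let $T$ be the minimizer found for it. Accuracy gives $h(v|T)\le h(v|\Pi_v)+2\beta$. The choice of $R$ gives $h(v|T\cup\Pi_v)\ge h(v|\Pi_v)-\beta$. Hence

$$I(v;T|\Pi_v)\le\beta,\qquad I(v;\Pi_v|T)\le3\beta.$$

Let $y$ be an instance of $T\setminus\Pi_v$, and let $\pi$ be an instance of $\Pi_v$. Together they determine an instance $t$ of $T$. Put

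$$g(y,\pi)=|q(v=1|\pi)-q(v=1|t)|.$$

We compare both probabilities with $q(v=1|y,\pi)$. Pinsker's and Jensen's inequalities then give

$$\mathbb E_q\,g\le\sqrt{\beta/2}+\sqrt{3\beta/2}<2\sqrt\beta<\mu\gamma.$$

Suppose that some parent $a$ is missing from $T$. Then $(y,\mathbf 1)$ and $(y,\mathbf 1^a)$ determine the same $t$. Because $a$ is not weak, $g(y,\mathbf 1)+g(y,\mathbf 1^a)\ge\gamma$. By Assumption 3, both instances of $\Pi_v$ have probability at least $\mu$ given $y$. So $\mathbb E_q\,g\ge\mu\gamma$, a contradiction. Thus $\Pi_v\subseteq T$, and $\Pi_v\in\mathcal L_v$. □

**Proof of Lemma 4:** We may suppose that $v$ satisfies Assumptions 1 and 2. Fix the remaining parameters and the random subsets, and write $q_z$ for the distribution with $z_v=z$. For a test $(a,b,Z)$ belonging to $v$, call $z$ *bad* if, under $q_z$, Assumption 3 holds at $v$ and $I(a;b|Z)\le\tau^2$.

*First, we show that any two bad values differ by at most $16\tau/\mu^3$.* Let $z>z'$ be bad, and write $q=q_z$ and $q'=q_{z'}$. The table entries that differ are at least $\mu$ in both networks. So $q'\ge\mu q$ and $q\ge\mu q'$ pointwise.

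Let $y$ be an instance of $Z\setminus F_v$ with positive probability. Let $C_y$ be the event that $y$ occurs and all variables of $Z\cap F_v$ equal $1$. Then $q(C_y)\ge\mu q(y)$ and $q'(C_y)\ge\mu^2q(y)$. Let $I_y$ and $I'_y$ be the mutual information of $a$ and $b$ given $C_y$, under $q$ and $q'$ respectively. We have

$$\sum_yq(y)(I_y+I'_y)\le2\tau^2/\mu^2.$$

Choose $y$ so that both $I_y$ and $I_y'$ are at most $2\tau^2/\mu^2$. For $i,j\in\{0,1\}$, put $C_{ij}=C_y\cap\{a=i,\ b=j\}$, and define

$$\omega(q)=\log\frac{q(C_{11})\,q(C_{00})}{q(C_{10})\,q(C_{01})}.$$

Both $a$ and $b$ lie in $F_v\setminus Z$, so $q(C_{ij}|C_y)\ge\mu$. By Pinsker's inequality, this probability is within $\tau/\mu$ of $q(a=i|C_y)\,q(b=j|C_y)$. Because $\tau\le\mu^2/2$, the logarithms of the two differ by at most $2\tau/\mu^2$. The products cancel in $\omega$, so $|\omega(q)|\le8\tau/\mu^2$. The same argument gives $|\omega(q')|\le8\tau/\mu^2$.

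Now compare the four events under $q$ and $q'$.

- The events $C_{00}$ and $C_{01}$ set the parent $a$ to $0$. Their probabilities are the same under both distributions.
- If $b$ is a parent, the same is true of $C_{10}$. If $b=v$, then $C_{10}$ sets $v$ to $0$, and $q(C_{10})\le q'(C_{10})$.
- The event $C_{11}$ sets $v$ to $1$ in both kinds of test. Therefore,

$$q(C_{11})-q'(C_{11})=\Big(1-\frac{z'}{z}\Big)\,q(F_v=\mathbf 1,\,y)\ \ge\ (z-z')\,\mu\,q(C_{11}).$$

It follows that $\mu(z-z')\le\omega(q)-\omega(q')\le16\tau/\mu^2$, as claimed.

*Second, we account for the choice of the lists.* At most $k+\binom k2\le k^2$ unordered pairs occur in tests belonging to $v$. So, for each value of $D_1$, at most $M$ distinct listed tests belong to $v$. Their bad values are covered by $M$ intervals inside $[\mu,1-\mu]$, each of length at most $16\tau/\mu^3$. By Assumption 2, the probability in the lemma is at most

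$$\frac{16M\tau}{\sigma\mu^3}\sum_{D_1}\max_{z\in[0,1]}q_z(D_1).$$

For a single case, $q_z=zq_1+(1-z)q_0$, so $\sum_x|\partial_zq_z(x)|\le2$. By the product rule, $\sum_{D_1}|\partial_zq_z(D_1)|\le2m_1$. Consequently,

$$\sum_{D_1}\max_zq_z(D_1)\le\sum_{D_1}\Big(q_0(D_1)+\int_0^1|\partial_zq_z(D_1)|\,dz\Big)\le1+2m_1\le3m_1.$$

By Equation 2, the probability is at most $\rho$. □

### A.2 Graphical Lemmas

**Proof of Lemma 7:** At most $|B|$ removed nodes lie in $B$. Consider a removed node outside $B$, and let $e>d$ be its degree at the time of removal.

Suppose that at least half of its current neighbors lie outside $B$. By C2, its degree in $G-B$ then exceeds $d/2$. By C1, the graph $G-B$ has at most $kn$ arcs. So there are at most $4kn/d$ such nodes.

Otherwise, the node has more than $e/2$ current neighbors in $B$. Group these removals by the integer $j$ with $2^j<e\le2^{j+1}$. At the first removal in group $j$, all degrees are at most $2^{j+1}$, so at most $2^{j+1}|B|$ edges meet $B$. Each removal in the group destroys more than $2^{j-1}$ of these edges. Thus each of the at most $\lceil\log_2n\rceil$ groups has at most $4|B|$ members. □

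**Proof of Lemma 8:** Let $u$ and $v$ be adjacent clean nodes. Every node mentioned in conditions (a) through (c) is $u$, $v$, or a neighbor of one of them in $\Gamma_1$. None of these nodes lies in $B$, so the adjacencies and marks among them agree with $G$. In particular, $P(u)\subseteq\Pi_u$ and $P(v)\subseteq\Pi_v$.

First, we show that if $u$ points to $v$, then $u\to v$ in $G$.

- Under (a), this is immediate.
- Under (b), let $a\in P(u)$ be nonadjacent to $v$. The arc $v\to u$ would make $(a,u,v)$ a v-structure, and so would put $v$ in $P(u)$.
- Under (c), $u$ is a parent of $a$ or $b$, and both of these are parents of $v$. Acyclicity gives $u\to v$.

Next, suppose that $u\to v$ in $G$ and that $u$ does not point to $v$. We show that the edge is free.

We have $v\notin P(u)$, and (b) fails. So every member of $P(u)$ is adjacent to $v$, and is a parent of $v$ by acyclicity. Each marked triple $(a,u,b)$ therefore gives a marked triple $(a,v,b)$. Thus $P(u)\subseteq P(v)$.

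Conversely, let $(a,v,b)$ be marked. Because (a) fails, $u$ differs from $a$ and $b$ and is adjacent to both. Because (c) fails, $(a,u,b)$ is marked. Thus $P(v)\subseteq P(u)$. This proves the first statement.

For the second statement, let $a$ and $b$ be the two parents, so that $P(a)=P(v)=P(b)$. If they were nonadjacent in $\Gamma$, then $(a,v,b)$ would be marked. We would then have $a\in P(v)=P(a)$, which is impossible. So $a$ and $b$ are adjacent, and the edge between them is free. □

**Proof of Lemma 9:** A directed cycle contains no root, so all its nodes lie in $W$ and have labels other than $\bot$. Between two such nodes, every arc of $L_0$ is an edge of $\Gamma$. By L1 and L3, every edge of $\Gamma$ between two such nodes appears in exactly one direction.

Suppose that some directed cycle avoids $B_1$, and take a shortest one. It has length at least three. It has no chord in $\Gamma$, because a chord in either direction would yield a shorter cycle.

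Suppose that the length is at least four, and let $v$ be the node of the cycle that is latest in $G$. Its two neighbors on the cycle are nonadjacent parents of $v$ in $G$. By C3 and L2, both belong to $S_v$. But one of them follows $v$ on the cycle, so an edge appears in both directions, a contradiction.

Suppose that the length is three. If all three edges were forced, then Lemma 8 would make the cycle a directed cycle of $G$. So we may write the cycle as $a\to u\to v\to a$, with $uv$ free. Then $u\in S_v$ and $a\in S_u$, and L3 gives $a\in S_v$. Again an edge appears in both directions, a contradiction. □
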